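# A sharp exponent for the number of dates at which a design can hide the end of a linear homoscedastic region in Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $N$ outputs that follow a Gaussian linear model with a fixed number $p$ of regressors up to an unknown date, and are perturbed afterwards. For every $k$ beyond a fixed constant, the first $k$ squared perturbations sum to at least $Ck$ and none exceeds $Ck^b/(2p)$. The case $b=1$ is a condition introduced by Bardet. The design is arbitrary, except that its first $p$ rows are linearly independent. We show that Bardet's criterion can then be inconsistent, and that no estimator succeeds at every date. Nevertheless, for every $\xi>0$ and every design, one explicit estimator has bounded mean error at all but $(\log N)^{1+d+\xi}$ dates. Here $d=0$ for $b=1$, and $d=p\log 2/\big(p\log 2+\log\frac{b}{b-1}\big)$ for $b>1$. Explicit designs, modelled on a Cantor set of dimension $d$ when $b>1$, show that no estimator achieves a smaller exponent.

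*Keywords:* Change detection; Gaussian linear model; Arbitrary design; Minimax lower bound; Cantor set

## 1 Introduction

Consider a regression in which one explanatory variable stays close to zero for a long time and then switches on. If the mean of the output shifts at the same date, a change in the coefficient of that variable explains the shift, and the earlier data cannot contradict this explanation. The linear model has stopped being valid, but the design hides the fact. At how many dates can a design with $p$ columns do this?

The question comes from the work of Bardet [3]. There, $Y_1,\dots,Y_N$ follow a linear homoscedastic model up to an unknown date $n$, after which a non-parametric perturbation $(\delta_i)$ is added. For all large $k$, the perturbation satisfies

$$\sum_{i=n+1}^{n+k}\delta_i^2\ge Ck\qquad\text{and}\qquad \max_{n<i\le n+k}\delta_i^2\le \frac{C}{2p}\,k .\tag{1.1}$$

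The date is estimated by minimizing a weighted residual variance. Theorem 3.1 of [3] states that the error is at most a small power of $N$, with only a rank condition on the design. Our numbering and comments refer to the preprint, and we make no claim about the later journal version.

Most work on breaks excludes the difficulty from the start. In the parametric theory that grew from the test of Chow [7], for instance in Bai and Perron [2], the Gram matrices of the relevant segments are assumed to be well conditioned. Kley *et al.* [9] allow an irregular signal after the break and obtain an error that is bounded in probability, but their model before the break is a constant mean. Fryzlewicz [8] constructs intervals of significance whose coverage is valid for any design. That guarantee controls false detections, and does not say which breaks a design makes invisible.

We first give an example in which the conclusion of Theorem 3.1 of [3] fails. We then determine how much remains true for arbitrary designs, with Gaussian noise, fixed $p$ and a single break. If (1.1) holds beyond a fixed value of $k$, the number of dates that a design can hide is $(\log N)^{1+o(1)}$. If the factor $k$ in the second inequality of (1.1) is replaced by $k^b$ with $b>1$, this number becomes

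$$(\log N)^{1+d(p,b)+o(1)},\qquad d(p,b)=\frac{p\log 2}{p\log 2+\log\frac b{b-1}}.\tag{1.2}$$

So the power in (1.1) is the largest one for which the exponent equals $1$. If the second inequality is removed, a single regressor can hide a positive fraction of all dates.

Several of our tools are classical. The estimator is built from pairwise tests as in Birgé [4], and the tests compare fits on nested samples in the spirit of Chow [7] and Lepski [11]. The last step of the lower bound is a constrained risk argument as in Brown and Low [6]. Lemma 2 is the determinant argument of Lai and Wei [10], which also underlies the elliptical potential lemma [1] and the bound on the eluder dimension of linear classes [12]. On its own, that argument leads to the exponent $2$. The main new ingredients are the counting result of Lemma 3, which gives the exponent (1.2), and the designs that attain it.

Section 2 states the assumptions. Section 3 defines the criterion and gives the main results. Section 4 treats some particular cases, and Section 5 contains the proofs.

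## 2 Assumptions

The integers $p\ge1$ and $k_0\ge 2p$ and the real numbers $\sigma>0$, $C>0$ and $b\ge1$ are fixed, while $N\to\infty$.

A *design* is a known $N\times p$ matrix $Z$, with rows $Z_1',\dots,Z_N'$, whose first $p$ rows are linearly independent. This is the rank condition of [3]. The design may depend on $N$.

**Assumption A:** *for an unknown $n\in\mathcal T_N:=\{p+1,\dots,N-k_0\}$ and an unknown $\theta\in\mathbb R^p$, we observe*

$$Y=Z\theta+D+\varepsilon,\qquad D=(0,\dots,0,\delta_{n+1},\dots,\delta_N)',\tag{2.1}$$

*where $\varepsilon_1,\dots,\varepsilon_N$ are independent $\mathcal N(0,\sigma^2)$ variables.*

**Assumption C($b$):** *for $k_0\le k\le N-n$,*

$$\sum_{i=n+1}^{n+k}\delta_i^2\ge Ck\qquad\text{and}\qquad \max_{n<i\le n+k}\delta_i^2\le\frac C{2p}\,k^b.\tag{2.2}$$

Assumption C(1) is Assumption C of [3] with a deterministic $k_0$. We take $D$ deterministic. The upper bounds extend, by conditioning, to a random $D$ that is independent of $\varepsilon$ and satisfies (2.2) almost surely. We do not require $n$ to be proportional to $N$.

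For a given design, the risk of an estimator $\tilde n$ at the date $n$ is

$$\mathcal R_n(\tilde n):=\sup_{\theta,D}\ \mathbb E\,|\tilde n-n|.$$

Here and below, $\sup_{\theta,D}$ runs over all $\theta\in\mathbb R^p$ and all $D$ satisfying (2.1) and (2.2) for this $n$.

We write $d=d(p,b)$ for the number defined in (1.2), with $d(p,1):=0$. It is continuous in $b\in[1,\infty)$. For $b>1$ it is increasing in $p$, and it is the solution of

$$2\,(q/2)^d=1,\qquad q=(1-1/b)^{1/p}.\tag{2.3}$$

Thus $d$ is the dimension of the Cantor set made of two copies of itself, each scaled by $q/2$.

## 3 Detecting change with an arbitrary design

### 3.1 Definition of a criterion

We use the following notation.

- For $v\in\mathbb R^N$, $\|v\|_t^2:=\sum_{i\le t}v_i^2$ and $\|v\|:=\|v\|_N$.
- $[Z]:=\{Zu:\ u\in\mathbb R^p\}$.
- $Z(t)$ and $Y(t)$ consist of the first $t$ rows of $Z$ and $Y$, and $H(t)$ is the orthogonal projection on the column space of $Z(t)$.
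- For $t>p$, $\widehat\sigma^2(t):=\|Y(t)-H(t)Y(t)\|^2/(t-p)$.

The estimator of [3], which we denote by $\widehat n_{\alpha,\beta}$, minimizes $a(t)\widehat\sigma^2(t)$. Here $a(t)=1+N^\alpha(t-p)^{-\beta}$, with $\beta>1$ and $\beta-\frac12<\alpha<\beta$. It can fail at polynomially many dates.

**Proposition 3.1.** *Let $p=1$, $\sigma=1$, $\theta=0$ and $\delta_i=1$ for all $i>n$, so that Assumption C(1) holds with $C=1$ and $k_0=2$. There are a fixed sequence $(Z_i)_{i\ge1}$ with $1\le Z_i\le i$, a constant $c>0$ and a sequence of even sample sizes $N\to\infty$ along which*

$$\mathbb P\big(|\widehat n_{\alpha,\beta}-n|\ge N/5\big)\longrightarrow1,$$

*uniformly over $N/2-cN^{1+\alpha-\beta}\le n\le N/2$.*

The case $n=N/2$ shows that Theorem 3.1 of [3] needs an additional assumption on the design. The step that fails is Lemma 1 of [3]: in this example, almost all of $D$ lies in $[Z]$.

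We therefore use another criterion. Put $\omega:=N^{-\log\log N}$ and define the weighted least squares estimator

$$\widetilde\theta_t:=\arg\min_{u\in\mathbb R^p}\Big\{\sum_{i\le t}(Y_i-Z_i'u)^2+\omega\sum_{i>t}(Y_i-Z_i'u)^2\Big\}.$$

The second sum is useful because the perturbation grows at most polynomially. A very large row of the design is then informative about $\theta$ even if it comes after the break.

For $p<s<t\le N$ and $1\le j\le t-s$, let

$$Q(s,t,j):=\|Y-Z\widetilde\theta_t\|_{s+j}^2-(s-p)\,\widehat\sigma^2(s),\qquad \zeta(s,t,j):=\Big(\frac{p+5\log(t-s)}{\min(j,\,s-p)}\Big)^{1/2}.$$

**Definition of $\widehat{Cr}$:** For $s<t$, say that *$s$ beats $t$* if there is $j\le t-s$ such that

$$\zeta(s,t,j)\le\tfrac1{10}\qquad\text{and}\qquad Q(s,t,j)>\big(1+10\,\zeta(s,t,j)\big)^2\,j\,\widehat\sigma^2(s).\tag{3.1}$$

Otherwise say that *$t$ beats $s$*. With $\max\emptyset=0$, set

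$$\widehat{Cr}(t):=\max\{|t'-t|:\ t'\text{ beats }t\},\qquad \widehat n:=\arg\min_{p<t\le N}\widehat{Cr}(t).\tag{3.2}$$

Ties are broken by taking the smallest minimizer. The estimator uses none of $\sigma$, $C$, $k_0$ and $b$.

### 3.2 Accuracy of the estimator

**Theorem 3.1.** *Let $\xi>0$. There is a constant $A$, depending only on $p,k_0,\sigma,C,b$ and $\xi$, with the following property. For every $N\ge A$ and every design $Z$, there is a set $\mathcal E\subset\mathcal T_N$ with*

$$|\mathcal E|\le(\log N)^{1+d+\xi}$$

*such that, under Assumptions A and C($b$), for all $n\in\mathcal T_N\setminus\mathcal E$ and all integers $k\ge1$,*

$$\sup_{\theta,D}\ \mathbb P\big(|\widehat n-n|>k\big)\le A\,k^{-3}.\tag{3.3}$$

The set $\mathcal E$ does not depend on $\theta$ or $D$. Outside it, the mean squared error of $\widehat n$ is bounded uniformly in $N$ and in the design.

### 3.3 Optimality of the exponent

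**Theorem 3.2.** *Let $\xi>0$. For all large $N$, there are a design $Z$ and a set of dates $\mathcal C\subset[N/4,N/2]$ with*

$$|\mathcal C|\ge(\log N)^{1+d-\xi}$$

*such that, under Assumptions A and C($b$), every estimator $\tilde n$ has at least one of the following two properties:*

1. *$\mathcal R_t(\tilde n)>\sqrt N$ for every $t\in\mathcal T_N$ with $t\ge3N/4$;*
2. *$\sup_{\theta,D}\mathbb P(|\tilde n-n|>N/8)\ge1/2$ for every $n\in\mathcal C$.*

*The estimator may depend on $Z$, $\mathcal C$, $\sigma$, $C$, $k_0$ and $b$.*

Some alternative of this kind is unavoidable, since a constant estimator is exact at one date. Together, the two theorems give the precise meaning of (1.2).

**Corollary 1.** *Under Assumptions A and C($b$), let $\rho_N\to\infty$ with $\rho_N\le\sqrt N$. Then*

$$\sup_Z\ \inf_{\tilde n}\ \#\{n\in\mathcal T_N:\ \mathcal R_n(\tilde n)>\rho_N\}=(\log N)^{1+d+o(1)},$$

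$$\sup_Z\ \inf_{\tilde n}\ \frac1N\sum_{n\in\mathcal T_N}\mathcal R_n(\tilde n)=(\log N)^{1+d+o(1)}.$$

We do not determine the factors contained in the $o(1)$.

**Remark 1.** Here is an informal reason for the Cantor set. To hide a break over a stretch of length $e^x$, the design must multiply the information in some direction by about $e^x$. The second inequality of (2.2) allows a total factor of about $e^{bx}$ in each direction. The extremal design places two copies of a smaller configuration on either side of such a stretch, and uses the $p$ directions in turn. If $x$ is multiplied by $q/2$ from one level to the next smaller one, the most loaded direction receives $x(1+q^p+q^{2p}+\cdots)$. Setting this equal to $bx$ gives (2.3).

## 4 Applications

### 4.1 Values of the exponent

| | $p=1$ | $p=2$ | $p=3$ | general $p$ |
|---|---|---|---|---|
| $b=1$ | $1$ | $1$ | $1$ | $1$ |
| $b=4/3$ | $4/3$ | $3/2$ | $8/5$ | $2-2/(p+2)$ |
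| $b=2$ | $3/2$ | $5/3$ | $7/4$ | $2-1/(p+1)$ |

Table 1: The exponent $1+d(p,b)$ of Corollary 1.

The case $b=2$ allows perturbations that grow linearly after the break. For $p=1$ and $b=3$, we get $d=\log2/\log3$, the dimension of the middle-third Cantor set. The exponent is independent of the number of regressors only for $b=1$.

### 4.2 Case of a design with small leverages

**Proposition 4.1.** *In Theorem 3.1, $A$ and $\mathcal E$ can be chosen so that $\mathcal E$ contains no date $n$ satisfying*

$$n\ge A\log N\qquad\text{and}\qquad\max_{i>n}\ Z_i'\big(Z(n)'Z(n)\big)^{-1}Z_i\le\frac1{A\log N}.$$

For a polynomial trend $Z_i=(1,i,\dots,i^{p-1})'$ and $n=[\tau N]$ with $0<\tau<1$, this maximum is $O(1/N)$. So (3.3) holds at that date, and the polynomial error bound of [3] is replaced by a bounded error.

### 4.3 Case of a perturbation with no upper bound

**Proposition 4.2.** *Remove the second inequality from (2.2). Then, for $p=1$, $Z_i=2^i$ and large $N$, the alternative of Theorem 3.2 holds with $\mathcal C$ equal to the set of all integers in $[N/4,N/2]$.*

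Some bound on the growth of the perturbation is therefore necessary for a result like Theorem 3.1.

## 5 Proofs

The letter $c$ denotes positive constants that may change from line to line. They never depend on $N$ or on the design.

*Proof of Proposition 3.1.* Let $\nu_1=2$ and $\nu_{m+1}=\nu_m^3$. Put $Z_1=Z_2=1$ and $Z_i=\nu_m$ for $\nu_m<i\le\nu_{m+1}$. Take $N=2\nu_m$ with $m\ge2$, and $n=\nu_m-w$ with $w\ge0$.

The vector $v=D-Z/\nu_m$ vanishes after the date $\nu_m$. Since $Z_i\le\nu_m^{1/3}$ for $i\le\nu_m$, we have $\|v\|^2\le w+1$. Subtracting an element of $[Z]$ from $Y$ does not change the residuals, so

$$(t-1)\widehat\sigma^2(t)=\|\varepsilon+v\|_t^2-\|H(t)(\varepsilon(t)+v(t))\|^2 .$$

By Kolmogorov's inequality, $\|\varepsilon\|_t^2-t$ and $\sum_{i\le t}\varepsilon_iv_i$ are $O_{\mathbb P}(\sqrt N)$ uniformly in $t$. A union bound gives $\max_t\|H(t)\varepsilon(t)\|^2=O_{\mathbb P}(\log N)$. Hence, uniformly in $w$,

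$$\max_{N/4\le t\le N}|\widehat\sigma^2(t)-1|\le 13\,w/N+O_{\mathbb P}(N^{-1/2}).$$

For large $N$ and $t\le3N/4$, we have $a(t)/a(N)\ge1+c_1N^{\alpha-\beta}$ with $c_1=((4/3)^\beta-1)/2$. Recall that $\alpha-\beta>-1/2$. If $w\le c_1N^{1+\alpha-\beta}/50$, then with probability tending to one,

$$a(t)\widehat\sigma^2(t)>a(N)\widehat\sigma^2(N)\quad\text{for all }t\in[N/4,3N/4].$$

On this event, $|\widehat n_{\alpha,\beta}-n|\ge N/4-w\ge N/5$. $\square$

The proof of Theorem 3.1 uses three lemmas. The first two are standard.

**Lemma 1.** *Let $M$ be a matrix of operator norm at most $1$, and let $\mu$ be a vector. Put $X=\|\mu+M\varepsilon\|$ and $m=(\|\mu\|^2+\sigma^2\operatorname{tr}(MM'))^{1/2}$. For $\ell>0$, each of the inequalities*

$$X\le m+\sigma\sqrt{2\ell},\qquad X\ge m-\sigma-\sigma\sqrt{2\ell}$$

*holds with probability at least $1-e^{-\ell}$.*

*Proof.* $X$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. Such a function has variance at most $\sigma^2$, and each of its two deviations from the mean exceeds $\sigma\sqrt{2\ell}$ with probability at most $e^{-\ell}$ [5, Theorems 3.20 and 5.6]. Since $\mathbb EX^2=m^2$, we have $m-\sigma\le\mathbb EX\le m$. $\square$

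If $G\le G^*$ are positive definite quadratic forms, all the eigenvalues of $G^*$ relative to $G$ are at least $1$. Therefore

$$\frac{\det G^*}{\det G}\ge\frac{G^*(f)}{G(f)}\quad\text{for every }f\neq0.\tag{5.1}$$

**Lemma 2.** *Let $V\subset\mathbb R^N$ be a subspace of dimension at most $p$ on which $\|\cdot\|_t$ is a norm. Let $s_1<t_1\le s_2<t_2\le\dots\le s_m<t_m\le t$ and $a,T>0$. Suppose that non-zero vectors $f^1,\dots,f^m\in V$ satisfy $\|f^l\|_{s_l}^2\le a$ and $\|f^l\|_t^2\le aT$. Then*

$$\sum_{l=1}^m\log\frac{\|f^l\|_{t_l}^2}{2a}\le p\log(1+T).$$

*Proof.* On $V$, the forms $G_s=\|\cdot\|_s^2+T^{-1}\|\cdot\|_t^2$ increase with $s$, and $G_t=(1+T)G_0$. We have $G_{s_l}(f^l)\le2a$ and $G_{t_l}(f^l)\ge\|f^l\|_{t_l}^2$. Apply (5.1) on each interval $[s_l,t_l]$ and sum the logarithms. $\square$

The *greedy cover* of a finite set of integers by intervals of length $y$ is obtained by repeatedly taking $[n,n+y)$, where $n$ is the least point not yet covered. Its left endpoints belong to the set and are at least $y$ apart. The *gaps* of a set are the differences between its consecutive points.

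Fix $b>1$, and let $B\ge2$. A non-empty set $S\subset\{1,\dots,N\}$ is a *$(p,B)$-chain* if there exist

- a subspace $V\subset\mathbb R^N$ of dimension at most $p$ on which $\|\cdot\|_{\min S}$ is a norm, and
- vectors $f^n\in V$, $n\in S$, such that

$$\|f^n\|_n\le B,\qquad \|f^n\|_{n+j}\ge\sqrt j-B,\qquad |f^n_{n+j}|\le B\,j^{b/2},\tag{5.2}$$

where the last two inequalities are required for $1\le j\le\max S-n$.

Every non-empty subset of a chain is a chain. If $|S|\ge2$, write $x(S):=\log(\max S-\min S)$.

**Lemma 3.** *Let $d(p,b)<\gamma<1$. There are constants $R$ and $c$, depending only on $p$, $b$ and $\gamma$, such that for every $B\ge2$, every $(p,B)$-chain $S$ with $|S|\ge2$ and all gaps at least $B^R$ satisfies*

$$|S|\le c\,x(S)^\gamma.$$

*Proof.* We use induction on $p$. A $(0,B)$-chain has diameter at most $B^2$, so for $p=0$ the statement is vacuous with $R=3$, whatever $\gamma$ is. Since $d(p,b)$ increases with $p$, we may assume the statement for $p-1$, with the same $\gamma$ and a constant $R_1$.

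By (2.3), we can choose $\eta\in(0,1/2)$ so small that

$$b_1:=\frac{b+2\eta}{1-\eta}\quad\text{and}\quad q:=(1-1/b_1)^{1/p}\qquad\text{satisfy}\qquad2(q/2)^\gamma<1 .$$

Take $R\ge\max(10,\,3R_1,\,4/\eta)$. It will be enlarged once, in Step 1. No constant in this proof depends on $B$.

Fix $S$, $V$ and $(f^n)$. By the induction hypothesis, we may assume that $\dim V=p$. A *segment* is a set of consecutive points of $S$.

For $\min S\le s\le t$, let $0\le\lambda_1(s,t)\le\dots\le\lambda_p(s,t)$ be the logarithms of the eigenvalues of $\|\cdot\|_t^2$ relative to $\|\cdot\|_s^2$ on $V$. Put $\Lambda_0=0$, $\Lambda_j=\lambda_1+\dots+\lambda_j$ and

$$\Phi:=\sum_{j=1}^pq^j\lambda_j=(1-q)\sum_{j=1}^{p-1}q^j\Lambda_j+q^p\Lambda_p.\tag{5.3}$$

For a subspace $U\subset V$, let $\Gamma_U(s,t)$ be the logarithm of the determinant of $\|\cdot\|_t^2$ relative to $\|\cdot\|_s^2$ on $U$. It is additive over adjacent intervals. Let $U_j$ be the span of the first $j$ eigenvectors. If $\dim U=j$, then

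$$\Gamma_U\ge\Lambda_j=\Gamma_{U_j},\qquad\text{and}\qquad\Gamma_U\le\Lambda_{j-1}+\lambda_p\ \text{ when }U\supset U_{j-1}.\tag{5.4}$$

The first inequality follows from Cauchy's interlacing theorem. For the second, write $U=U_{j-1}\oplus\mathbb Rv$ with $v$ in the span of the remaining eigenvectors. Then $v$ is orthogonal to $U_{j-1}$ for both forms.

By the first part of (5.4), each $\Lambda_j$ is superadditive over adjacent intervals. By (5.3), so is $\Phi$. For a segment $I$, we write $\Phi(I)=\Phi(\min I,\max I)$, and similarly for $\lambda_j$, $\Lambda_j$ and $\Gamma_U$. All of them are $0$ for the empty segment.

In Steps 1 to 3, $I$ is a segment with at least two points. We put $x=x(I)\ge R\log B$ and $X=(1-\eta)x$.

**1. The largest gap.** Consider any subset of $I$. If it has a gap $g$ starting at $n$, then $g\ge B^{10}$. So (5.2) gives $\|f^n\|_{n+g}^2\ge g/4\ge2B^2\sqrt g$. Apply Lemma 2 with $t=\max I$, $a=B^2$ and $T=2e^{(b+1)x}$. We obtain

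$$\sum_{\text{gaps }g\text{ of the subset}}\log g\le c\,x,\tag{5.5}$$

where $c$ depends only on $p$ and $b$.

Applied to the left endpoints of a greedy cover, (5.5) shows that $I$ is covered by at most $1+c/\eta$ intervals of length $e^{\eta x}$.

Applied to $I$ itself, it shows that $I$ has at most $cx$ gaps. So there are consecutive points $y<z$ of $I$ with $z-y\ge e^x/(cx)$. If $R$ is large enough,

$$\log\frac{\|f^y\|_z^2}{\|f^y\|_y^2}\ge x-\log(4cx)-2\log B\ge X.\tag{5.6}$$

By (5.1) and (5.3), it follows that

$$\Phi(I)\ge\Phi(y,z)\ge q^pX.\tag{5.7}$$

**2. Trimming.** We construct a segment $I^\circ\subset I$, possibly empty, such that

$$|I\setminus I^\circ|\le c\,x^\gamma\qquad\text{and}\qquad\lambda_p(I^\circ)\le b_1X=(b+2\eta)x.\tag{5.8}$$

Call a non-empty set $F\subset I$ *flat* if there is a hyperplane of $V$ that lies within $\|\cdot\|_{\max F}$-distance $2B$ of every $f^n$, $n\in F$. Replacing each $f^n$ by its nearest point in the hyperplane shows that a flat set is a $(p-1,3B)$-chain. Since $B^R\ge(3B)^{R_1}$, the induction hypothesis shows that a flat set has at most $cx^\gamma$ points.

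If $I$ is flat, take $I^\circ=\emptyset$. Otherwise let $s$ be the least point of $I$ for which $F_0=I\cap[1,s]$ is not flat. The set $I\cap[1,s)$ is flat or empty.

The convex hull of $\{\pm f^n:n\in F_0\}$ contains the unit ball of $(V,\|\cdot\|_s)$. If it did not, the separation theorem would give a unit vector $e$ with $|\langle f^n,e\rangle_s|\le1$ for all $n\in F_0$, and $F_0$ would be flat. The third inequality of (5.2) therefore gives

$$|v_i|\le Be^{bx/2}\,\|v\|_s\qquad\text{for all }v\in V\text{ and }s<i\le\max I.\tag{5.9}$$

Let $I^\circ$ be the set of $t\in I$ with $t\ge s$ and $\lambda_p(s,t)\le b_1X$. It is a segment starting at $s$. It remains to count the points of $I$ after $I^\circ$.

Let $s^*$ be the first such point, if there is one. There is $v\in V$ with

$$\|v\|_s=1\qquad\text{and}\qquad\|v\|_{s^*}^2\ge e^{(b+2\eta)x}\ge B^2e^{(b+\eta)x}.$$

Let $F\subset I\cap[s^*,N]$ be non-empty, with diameter at most $e^{\eta x}$. By (5.9),

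$$\|v\|_{\max F}^2\le\|v\|_{\min F}^2+B^2e^{(b+\eta)x}\le2\|v\|_{\min F}^2 .$$

For $n\in F$, consider the $\|\cdot\|_{\min F}$-orthogonal projection of $f^n$ on $\mathbb Rv$. Its $\|\cdot\|_{\min F}$-norm is at most $\|f^n\|_n\le B$, so its $\|\cdot\|_{\max F}$-norm is at most $\sqrt2B$. Hence $F$ is flat, the hyperplane being the $\|\cdot\|_{\min F}$-orthogonal complement of $v$.

By Step 1, $I\cap[s^*,N]$ is the union of a bounded number of such sets $F$. This proves (5.8).

**3. Contraction of $\Phi$.** There are two cases.

i. Suppose that $y$ and $z$ both belong to $I^\circ$. Put $I_1=I^\circ\cap[1,y]$, $I_2=I^\circ\cap[z,N]$ and $\Sigma_j=\Lambda_j(I_1)+\Lambda_j(I_2)$.

For $1\le j\le p$, choose a subspace $U$ of dimension $j$ that contains $f^y$ and the space $U_{j-1}$ associated with $I^\circ$. We have $\Gamma_U(I^\circ)=\Gamma_U(I_1)+\Gamma_U(y,z)+\Gamma_U(I_2)$, and $\Gamma_U(y,z)\ge X$ by (5.1) and (5.6). Using (5.4) and (5.8), we get

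$$\Lambda_{j-1}(I^\circ)\ge\Sigma_j-(b_1-1)X,\qquad1\le j\le p.\tag{5.10}$$

Taking $U=V$ gives also

$$\Lambda_p(I^\circ)\ge\Sigma_p+X.\tag{5.11}$$

Multiply (5.10) by $(1-q)q^{j-1}$, multiply (5.11) by $q^p$, and add all these inequalities. The coefficient of $X$ is $q^p-(b_1-1)(1-q^p)$, which is zero by the definition of $q$. By (5.3), the left side is $\Phi(I^\circ)$ and the right side is $q^{-1}(\Phi(I_1)+\Phi(I_2))$. Thus $\Phi(I_1)+\Phi(I_2)\le q\,\Phi(I)$, and by concavity

$$\Phi(I_1)^\gamma+\Phi(I_2)^\gamma\le2(q/2)^\gamma\,\Phi(I)^\gamma .$$

ii. Suppose that $y$ and $z$ do not both belong to $I^\circ$. Then $I^\circ$ lies on one side of this gap. Superadditivity and (5.7) give $\Phi(I)\ge\Phi(I^\circ)+q^pX$, while (5.8) gives $\Phi(I^\circ)\le pb_1X$. Therefore

$$\Phi(I^\circ)\le\frac{pb_1}{pb_1+q^p}\,\Phi(I).$$

In both cases, $I^\circ$ is the union of at most two segments, each smaller than $I$, whose values of $\Phi^\gamma$ sum to at most $\kappa\,\Phi(I)^\gamma$. Here $\kappa<1$ is a constant.

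**4. Conclusion.** By (5.7) and (5.8), there is a constant $c_2$ such that $2+|I\setminus I^\circ|\le c_2\Phi(I)^\gamma$ whenever $|I|\ge2$. Put $c_3=c_2/(1-\kappa)$. We claim that every segment satisfies

$$|I|\le1+c_3\Phi(I)^\gamma .$$

This is clear if $|I|\le1$. Otherwise, Step 3 and induction on $|I|$ give

$$|I|\le|I\setminus I^\circ|+2+c_3\kappa\,\Phi(I)^\gamma\le c_3\Phi(I)^\gamma.$$

Finally, apply (5.8) to $I=S$ and the claim to $S^\circ$. Since $\Phi(S^\circ)\le pb_1x(S)$, we obtain $|S|\le c\,x(S)^\gamma$. $\square$

*Proof of Theorem 3.1.* Assumption C(1) implies C($b$) for every $b>1$, and $d(p,b)\to0$ as $b\downarrow1$. So we may assume that $b>1$. Note that (2.2) gives $\|D\|^2\le CN^{b+1}$.

If $\widehat n\ne n$, one of these two dates beats the other. Hence

$$|\widehat n-n|\le\max\big(\widehat{Cr}(\widehat n),\widehat{Cr}(n)\big)=\widehat{Cr}(n).\tag{5.12}$$

It is therefore enough to control the dates that beat $n$.

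**1. The test statistic.** Fix $s\le n$, $t>s$ and $j\le t-s$ with $\zeta=\zeta(s,t,j)\le1/10$. Put $\ell=p+5\log(t-s)$. We use three matrices.

- $W$ is diagonal, with its first $t$ entries equal to $1$ and the others equal to $\sqrt\omega$.
- $P$ is the orthogonal projection on $W[Z]$.
- $\Pi$ is the orthogonal projection on the space of vectors that agree with an element of $[Z]$ on $\{1,\dots,s\}$ and vanish after the date $s+j$.

The projection $\Pi$ has rank $p+j$, and $\Pi W=W\Pi=\Pi$. By Pythagoras' theorem,

$$Q(s,t,j)=\|\Pi(Y-Z\widetilde\theta_t)\|^2=\|MD+M\varepsilon\|^2,\qquad M:=\Pi(\mathrm{Id}-P)W.$$

The matrix $M$ has operator norm at most $1$ and rank at most $p+j$. Also $\operatorname{tr}(M\Pi)=\operatorname{tr}\Pi-\operatorname{tr}(\Pi P\Pi)\ge j$. With the Cauchy–Schwarz inequality, this gives

$$j-p\le\frac{j^2}{j+p}\le\operatorname{tr}(MM')\le j+p.\tag{5.13}$$

Since $s\le n$, Lemma 1 shows that each of the inequalities

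$$\widehat\sigma(s)\ge\sigma(1-3\zeta),\qquad\widehat\sigma(s)\le\sigma(1+3\zeta)\tag{5.14}$$

holds with probability at least $1-e^{-\ell}$.

**2. Dates before $n$.** Take $t=n$. For large $N$, we have $\|MD\|^2\le\omega\|D\|^2\le\sigma^2$. By Lemma 1 and (5.13), $\sqrt Q\le\sigma\sqrt j\,(1+4\zeta)$ with probability at least $1-e^{-\ell}$.

For $\zeta\le1/10$, we have $1+4\zeta\le(1+10\zeta)(1-3\zeta)$. So, by (5.14), the event (3.1) has probability at most $2e^{-\ell}$. Summing over $j$ gives

$$\mathbb P(s\text{ beats }n)\le2(n-s)^{-4}\qquad\text{for all }s<n.\tag{5.15}$$

**3. Dates after $n$.** Choose $\zeta_0\in(0,1/10]$ such that

$$\sqrt{1+C/(16\sigma^2)}-4\zeta_0>(1+10\zeta_0)(1+3\zeta_0),$$

and put $J(K):=k_0+\lceil\zeta_0^{-2}(p+5\log K)\rceil$.

For $J=J(K)\le K\le N-n$, say that $n$ is *$K$-masked* if some $g\in[Z]$ satisfies

$$\begin{aligned}&\|g\|_n^2\le J/9,&&\|g\|_{n+j}^2\ge j\quad(J\le j\le K),\\ &\|g\|^2\le2N^{b+1}/\omega,&&|g_{n+j}|\le2(Jj)^{b/2}\quad(1\le j\le K).\end{aligned}\tag{5.16}$$

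This property does not involve $\theta$ or $D$.

Suppose that $n\ge p+J(N)$, that $J=J(K)\le K\le N-n$, and that $n$ is not $K$-masked. Take $s=n$ and $t=n+K$, and define $f\in[Z]$ by $Wf=PWD$. The vector $f$ does not depend on $j$. Since $D-f$ agrees with $-f\in[Z]$ up to the date $n$, we have $\|MD\|=\|D-f\|_{n+j}$. We claim that

$$\|D-f\|_{n+j}^2>Cj/16\quad\text{for some }j\in[J,K].\tag{5.17}$$

Suppose not. Then (2.2) and the triangle inequality give:

- $\|f\|_n^2\le\|D-f\|_{n+J}^2\le CJ/16$;
- $\|f\|_{n+j}\ge\frac34\sqrt{Cj}$ for $J\le j\le K$;
- $|f_{n+j}|\le\sqrt{Ck^b/2}+\frac14\sqrt{Ck}\le\sqrt C\,k^{b/2}$ for $1\le j\le K$, where $k=\max(j,J)$.

Moreover $\omega\|f\|^2\le\|Wf\|^2\le\|D\|^2\le CN^{b+1}$. So $g=4f/(3\sqrt C)$ satisfies (5.16), which is a contradiction.

For the index $j$ in (5.17), we have $\zeta\le\zeta_0$. By Lemma 1 and (5.13), with probability at least $1-e^{-\ell}$,

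$$\sqrt Q\ge\sigma\sqrt j\,\Big(\sqrt{1+C/(16\sigma^2)}-4\zeta\Big).$$

By (5.14) and the choice of $\zeta_0$, the event (3.1) then has probability at least $1-2e^{-\ell}$. Hence

$$\mathbb P(n+K\text{ beats }n)\le2K^{-5}.\tag{5.18}$$

**4. The number of masked dates.** Fix $\gamma$ with $d<\gamma<\min(1,d+\xi)$, and take $R$ from Lemma 3. For an integer $h$, put

$$J=J(h^2),\qquad B=2J^{b/2},\qquad w=\lceil B^R\rceil.$$

For large $h$, we have $J\le c\log h$ and $w\le(\log h)^c$. Fix an integer $h_0\ge16$ such that these bounds hold, together with $2J\le\sqrt h$ and $w+J\le h$, for all $h\ge h_0$.

For $h\ge h_0$, let $\mathcal E_h$ be the set of $n\in\mathcal T_N$ that are $K$-masked for some $K\in[h,h^2)$. Each $n\in\mathcal E_h$ satisfies $n+h\le N$, and has a vector $g$ satisfying (5.16) with $K=h$ and $J=J(h^2)$. We count $\mathcal E_h$ with three nested greedy covers.

i. Cover $\mathcal E_h$ by intervals of length $h$. Apply Lemma 2 with $t=N$, $a=J$ and $T=2N^{b+1}/\omega$. Each interval contributes at least $\log(h/(2J))\ge\frac12\log h$. So the number of intervals is at most $c\log N\log\log N/\log h$.

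ii. Within one of these intervals, cover the points of $\mathcal E_h$ by intervals of length $w$. By (5.16), the left endpoints form a $(p,B)$-chain with $V=[Z]$. The second inequality of (5.2) is trivial for $j<J$, because $B\ge\sqrt J$. The gaps are at least $B^R$, so Lemma 3 shows that there are at most $c(\log h)^\gamma$ intervals.

iii. Within one interval $[n_0,n_0+w)$ of the second cover, cover the points of $\mathcal E_h$ by intervals of length $J$. Apply Lemma 2 with $t=n_0+w+J\le n_0+h$ and $a=J/9$. By (5.16), we can take $T\le(\log h)^c$, and each interval contributes at least $\log(9/2)$. So there are at most $c\log\log h$ intervals, each containing at most $J\le c\log h$ dates.

Multiplying these bounds gives, for $h_0\le h\le N$,

$$|\mathcal E_h|\le c\,\log N\,(\log\log N)^2\,(\log h)^\gamma .$$

Let $\mathcal E$ consist of the dates $n<p+J(N)$ in $\mathcal T_N$, together with the sets $\mathcal E_h$ for $h=h_0^{2^m}\le N$, $m\ge0$. The corresponding numbers $(\log h)^\gamma$ form a geometric sequence. Hence, for large $N$,

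$$|\mathcal E|\le c\,(\log N)^{1+\gamma}(\log\log N)^2\le(\log N)^{1+d+\xi}.$$

A date $n\notin\mathcal E$ is not $K$-masked for any $K\ge h_0$. By (5.12), (5.15) and (5.18), for $k\ge h_0$,

$$\mathbb P(|\widehat n-n|>k)\le\sum_{K>k}\big(2K^{-4}+2K^{-5}\big)\le2k^{-3}.$$

Taking $A\ge2h_0^3$ covers the smaller values of $k$. $\square$

*Proof of Theorem 3.2.* Throughout, $N$ is large and $m:=\lfloor\sigma^2\log N/(4C)\rfloor$.

**1. The design.** If $b=1$, put $L=0$. If $b>1$, choose $b_1\in(1,b)$ with $d(p,b_1)>d-\xi$, and put

$$q=(1-1/b_1)^{1/p},\qquad x_l=(2/q)^l\log\log N.$$

Let $L$ be the largest integer with $x_L\le\frac12\log N$. By (2.3),

$$c\Big(\frac{\log N}{\log\log N}\Big)^{d(p,b_1)}\le2^L\le\log N.\tag{5.19}$$

The first $p$ rows of $Z$ are the canonical basis vectors $e_1,\dots,e_p$. The following rows are zero up to the date $\lceil N/4\rceil$. The remaining dates are divided into consecutive blocks $r=1,\dots,2^L$, as follows.

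- Block $r$ has *level* $l$ if $r$ is an odd multiple of $2^{l-1}$.
- Its *column* is the index $a\in\{1,\dots,p\}$ with $a\equiv l\pmod p$.
- A block $r<2^L$ of level $l$ has $\lfloor e^{x_l}\rfloor-1$ dates. The last block extends to the date $N$.

Let $E_{r,a}\ge1$ be the sum of the squares of column $a$ of $Z$ over the dates before block $r$. If block $r$ has column $a$, each of its rows is $\sqrt{E_{r,a}}\,e_a$. All the matrices $Z(t)'Z(t)$ are then diagonal. A block $r<2^L$ of level $l$ multiplies one diagonal entry by $\lfloor e^{x_l}\rfloor$ and leaves the others unchanged.

Every block except the last has between $(\log N)^2-2$ and $\sqrt N$ dates. Let $\mathcal C$ consist of the first $m$ dates of each block. Then $\mathcal C\subset[N/4,N/2]$ and

$$|\mathcal C|=2^Lm\ge(\log N)^{1+d-\xi},$$

where we use (5.19) if $b>1$.

**2. A perturbation imitated by the design.** Let $n\in\mathcal C$ belong to block $r$. Put

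$$u=\sqrt C\,\big(E_{r,1}^{-1/2},\dots,E_{r,p}^{-1/2}\big)',\qquad f=Zu.$$

Then $f_i=\sqrt C$ on block $r$, and

$$\|f\|_n^2\le C(p+m).\tag{5.20}$$

Now let $i$ belong to a later block $r^*$, with column $a$. This can happen only if $b>1$. We have $f_i=(CE_{r^*,a}/E_{r,a})^{1/2}\ge\sqrt C$.

Let $l$ be the highest level among the blocks $r,\dots,r^*-1$. These indices lie strictly between two consecutive multiples of $2^l$. So, for each $k\le l$, at most $2^{l-k}$ of them have level $k$. It follows that

$$\log\frac{E_{r^*,a}}{E_{r,a}}\le\sum_{\substack{1\le k\le l\\k\equiv a\ (\mathrm{mod}\ p)}}2^{l-k}x_k=x_l\sum_{\substack{1\le k\le l\\k\equiv a\ (\mathrm{mod}\ p)}}q^{l-k}\le\frac{x_l}{1-q^p}=b_1x_l .$$

All but at most $m$ dates of a block of level $l$ lie between $n$ and $i$. Therefore $i-n\ge e^{x_l}/2\ge(\log N)^2/2$. Since $b_1<b$,

$$C\le f_i^2\le C\,\big(2(i-n)\big)^{b_1}\le\frac C{8p}\,(i-n)^b.\tag{5.21}$$

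**3. Comparison of two models.** Suppose that property 1 fails. Then $\mathcal R_t(\tilde n)\le\sqrt N$ for some $t\in\mathcal T_N$ with $t\ge3N/4$. Fix any $n\in\mathcal C$, with $u$ and $f$ as in Step 2, and consider two models:

- under $\mathbb P_0$, the break is at $t$, $\theta=0$ and $D^0_i=\sqrt C\,\mathbf 1_{i>t}$;
- under $\mathbb P_1$, the break is at $n$, $\theta=-u$ and $D^1_i=f_i\mathbf 1_{i>n}+D_i^0$.

The first model satisfies (2.2), because $k_0\ge2p$. For the second, it is enough to check that

$$C\le(D_i^1)^2\le\frac C{2p}\max(k_0,\,i-n)^b\qquad\text{for all }i>n.$$

On block $r$, we have $(D_i^1)^2=C$ if $i\le t$. If $i>t$, then $(D_i^1)^2=4C$ and $i-n\ge N/4$. On later blocks, $f_i\le D_i^1\le2f_i$ and (5.21) applies. So both models are admissible.

Their mean vectors differ by $(f_i\mathbf 1_{i\le n})_i$. By (5.20),

$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\exp\big(\|f\|_n^2/\sigma^2\big)\le e^{Cp/\sigma^2}N^{1/4}.$$

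Let $\Omega=\{\tilde n\le5N/8\}$. Markov's inequality gives $\mathbb P_0(\Omega)\le8N^{-1/2}$. By the Cauchy–Schwarz inequality,

$$\mathbb P_1(\Omega)^2\le8\,e^{Cp/\sigma^2}N^{-1/4}\le1/4.$$

Outside $\Omega$, we have $\tilde n-n>N/8$. As $n\in\mathcal C$ was arbitrary, property 2 holds. $\square$

*Proof of Corollary 1.* Fix $\xi>0$. By Theorem 3.1, $\mathcal R_n(\widehat n)$ is bounded by a constant outside $\mathcal E$, and by $N$ on $\mathcal E$. So, for large $N$, both quantities are at most $c+(\log N)^{1+d+\xi}$.

For the design of Theorem 3.2, every estimator has either risk greater than $\sqrt N$ at $N/5$ dates or more, or risk at least $N/16$ at all the dates of $\mathcal C$. So, for large $N$, both quantities are at least $(\log N)^{1+d-\xi}/16$. $\square$

*Proof of Proposition 4.1.* Take the set $\mathcal E$ from the proof of Theorem 3.1, and let $\mu$ be the maximum in the statement. By the Cauchy–Schwarz inequality, $g_i^2\le\mu\|g\|_n^2$ for all $g\in[Z]$ and $i>n$. If $n$ is $K$-masked and $J=J(K)$, then (5.16) gives

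$$8J/9\le\|g\|_{n+J}^2-\|g\|_n^2\le\mu J^2/9.$$

So every $n\in\mathcal E$ satisfies $\mu\ge8/J(N)$ or $n<p+J(N)$. Since $J(N)\le c\log N$, it suffices to enlarge $A$. $\square$

*Proof of Proposition 4.2.* For $N/4\le n\le N/2$, take $u=\sqrt C\,2^{-n-1}$ and $f=Zu$. Then $f_i\ge\sqrt C$ for $i>n$, and $\|f\|_n^2\le C/3$. Step 3 of the proof of Theorem 3.2 applies, and there is no upper bound on $D^1$ to check. $\square$
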